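# Online Adaptive Influence Maximization without Diffusion Decay: A Dichotomy and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online adaptive influence maximization, an agent seeds one node per round of a single ongoing diffusion on an unknown network of $n$ nodes. The known regret guarantee requires every cascade to die out geometrically, which excludes content that goes viral. We determine when this requirement can be dropped. Let a node that receives total influence $z$ become active with probability $\mu(z)$, where $\mu$ satisfies a mild regularity condition. If $\mu(z)/z$ is nonincreasing, an optimistic algorithm with a planning oracle has regret $\widetilde O(d\Lambda^{3/2}\sqrt T)$ on every network. Here $d$ is the feature dimension and $\Lambda\le n$ bounds the number of simultaneously active nodes. This covers the exact independent cascade model, and the rate is minimax optimal for the linear model. If $\mu(z)/z$ increases anywhere, every algorithm has regret $\Omega(nT)$ on some network, for horizons up to exponential in $n$. The positive result rests on a catch-up lemma, which bounds the span of the value function polynomially even when the diffusion never mixes.

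## 1 Introduction

Influence maximization (IM) asks which users to seed so that a content spreads as widely as possible [1]. Most online versions of the problem restart the diffusion after each decision. A live campaign has no restarts: earlier cascades are still running when the next seed is chosen, and a mistake may have lasting effects.

Huang et al. [2] formulated this situation as a Markov decision process (MDP) and proved a $\widetilde O(\sqrt T)$ regret bound from node-level feedback. They assume that each influence weight is $O(1/n)$. They also assume *diffusion decay*: an active user activates at most $1-\Delta$ users in expectation. Under decay, the network forgets every action in about $1/\Delta$ rounds.

The aim of a viral campaign, however, is activity that sustains itself. In that regime the MDP can have exponential or infinite diameter and mixing time, and it is not clear that learning is possible. We show that the answer depends only on the shape of the link function $\mu$, which converts received influence into an activation probability. Call $\mu$ *star-shaped* if $\mu(z)/z$ is nonincreasing. We prove the following.

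- **Star-shaped links need no decay.** We obtain regret $\widetilde O(d\Lambda^{3/2}\sqrt T)$ against the best adaptive policy, for arbitrary nonnegative weights and any initial state (Theorem 1). One may always take $\Lambda=n$. Under decay and from an empty start, $\Lambda=\widetilde O(1/\Delta)$.
- **Every other link is unlearnable.** Any violation of star-shapedness, however slight, forces regret $\Omega(nT)$ for all $n\le T\le e^{cn}$. This holds with constant feature dimension and an empty initial state (Theorem 2).
- **The rate is optimal.** For the linear link we prove a lower bound of $\Omega(d\Lambda^{3/2}\sqrt T)$ (Theorem 3).
- **A head start can always be made up.** With a star-shaped link, take any policy started from any state. Some policy started from the empty state earns, for every $t$, at least a $t/(n+t)$ fraction of the first policy's expected reward in round $t+1$ (Lemma A.1).

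The boundary of learnability is therefore different from concavity, the usual route to submodularity in IM. Every concave link is star-shaped, but some non-concave links are as well.

**Related Works.** Submodularity of the spread underlies offline IM [1, 3]. Complex contagion [4] violates it and is hard to approximate [5]. That hardness is computational, whereas ours is information-theoretic. Adaptive IM with a known network is studied in [6, 7], and restless bandits coupled by cascades in [8]. Bandit formulations with edge-level [9] or node-level [10, 11] feedback allow large cascades, but reset the network after each one. To our knowledge, [2] is the closest work, and no polynomial regret bound was known for its problem without decay.

Regret bounds for MDPs without resets are stated in terms of the diameter or the span of the optimal value function. This includes tabular [12], factored [13], linear mixture [14] and general [15] models. These works take the span as given. Our main task is to bound it from the structure of the diffusion.

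Several of our tools are borrowed. The sampling property of fractionally subadditive functions is due to Feige [16], and the schedule in the catch-up lemma resembles reservoir sampling [17]. Star-shapedness is a form of Krasnosel'skii's sublinearity condition, whose strict version excludes multiple positive equilibria of monotone maps [18]. We also use likelihood confidence sets [19], the bucketing argument for the eluder dimension [20], a Hellinger change of measure [21], and a discounted approximation of the total reward as in [14].

## 2 Problem Formulation

### 2.1 Network Diffusion Process

There are $n\ge2$ nodes. With $N$ users and $K$ contents, a node is a user-content pair and $n=NK$. A state $s\subseteq[n]$ is the set of active nodes. If the set $u$ is active, then node $i$ is active in the next round with probability
$$p_i(u)=\mu\Big(\sum_{j\in u}A_{ij}\Big),$$
independently over $i$. The weights $A_{ij}\ge0$ are unknown and the link $\mu$ is known. As in [2], a node may be activated many times.

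**Assumption 1 (Regular link).** The link $\mu:[0,\infty)\to[0,1]$ is nondecreasing and 1-Lipschitz, with $\mu(0)=0$ and $\sup\mu=1$. For some $\kappa\ge1$, we have $\mu'(y)\le\kappa\mu'(x)$ for almost all $x\le y$.

Concave links have $\kappa=1$. Two examples are the linear link $\min\{1,z\}$ of [2] and the link $1-e^{-z}$. The latter gives the exact independent cascade (IC) transition with edge probabilities $1-e^{-A_{ij}}$. The generalized linear links of [2], clipped at 1, satisfy Assumption 1 with their own $\kappa$. The link with slopes $1,\frac14,\frac12$ on $[0,\frac14]$, $[\frac14,\frac34]$, $[\frac34,2]$ is regular and star-shaped, but not concave.

**Assumption 2 (Linear weights).** $A_{ij}=\langle\theta^*,\phi_{ij}\rangle$ for known features $\phi_{ij}\in\mathbb R^d$ with $\|\phi_{ij}\|_2\le1$, and $\|\theta^*\|_2\le B$ for a known $B\ge1$.

The tensor model of [2] is a special case. There $\phi_{ij}$ is the outer product of two user features and a content feature, and is zero across different contents.

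### 2.2 Reinforcement Learning Model

In round $t$ the agent observes $s_t$ and earns $r(s_t)=\sum_{i\in s_t}v_i$, where the $v_i\in[0,1]$ are known. It then seeds a node $a_t$. The diffusion moves from $u_t=s_t\cup\{a_t\}$ to $s_{t+1}$. Only the states are observed.

Fix a horizon $T\ge2$ and put $\delta=(nT)^{-2}$. An integer $\Lambda\in[1,n]$ is a *load bound* if $\mathbb P(\max_{t\le T}|s_t|>\Lambda)\le\delta$ under every policy started at $s_1$. The agent is given a load bound. This is no restriction, since $\Lambda=n$ is always valid. Smaller values are often available.

**Proposition 1.** Let Assumption 1 hold and let $s_1=\emptyset$.

1. If $\sum_iA_{ij}\le1-\Delta$ for all $j$, there is a load bound $O(\Delta^{-1}\log(nT))$.
2. If $\mu(z)=1-e^{-z}$ and $\sum_iA_{ij}\le1$ for all $j$, there is a load bound $O(\sqrt n\log(nT))$.

## 3 Algorithm

The algorithm plans in a diffusion in which each activation probability is replaced by its upper confidence bound.

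**Likelihood confidence set.** Let
$$\Theta=\{\theta:\|\theta\|_2\le B,\ \langle\theta,\phi_{ij}\rangle\ge0\text{ for all }i,j\},\qquad x_i(u)=\sum_{j\in u}\phi_{ij},$$
and write $p_i^\theta(u)=\mu(\langle\theta,x_i(u)\rangle)$. Let $\mathcal L_t(\theta)\in[-\infty,0]$ be the log-likelihood of the first $t-1$ transitions. Define
$$\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\ge\max_\Theta\mathcal L_t-\beta\},\qquad \beta=3+2\log\tfrac1\delta+2d\log(1+4Bn^3T^2).$$

**Planning with a capped population.** Given activation functions $p=(p_i)$, let $P_u$ be the product Bernoulli law with means $p_i(u)$, and let $P_uf$ be the mean of $f$ under it. In the *capped MDP*, the planner keeps at most $\Lambda$ of the active nodes and discards the rest. For a discount $\gamma\in(0,1)$, its value function is the unique solution of
$$W^p(s)=\max_{w\subseteq s,\ |w|\le\Lambda,\ a\in[n]}\big\{r(w)+\gamma P_{w\cup\{a\}}W^p\big\}.\tag{1}$$
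The cap is used only in planning. The agent never removes a node from the real network.

**Full algorithm.**

> **Algorithm 1 (Optimistic diffusion).** Split the rounds into $M=\lceil T/H\rceil$ episodes of length at most $H=\lceil\sqrt{\Lambda T}/\kappa\rceil$. In an episode that begins at round $t_0$:
>
> 1. Set $\bar p_i(u)=\max_{\theta\in\mathcal C_{t_0}}p_i^\theta(u)$, with transition law $\bar P$.
> 2. Solve (1) for $\bar W=W^{\bar p}$.
> 3. In each round $t$, seed $a_t\in\arg\max_a\bar P_{s_t\cup\{a\}}\bar W$.

The network is not reset between episodes. Like [2], we assume a planning oracle, here for the optimistic diffusion $\bar p$. We make no claim about running time. Our lower bounds hold for algorithms with unlimited computation.

## 4 Regret Analysis

**Definition 1.** The regret of an algorithm is
$$\mathrm{Reg}(T)=\max_\pi\mathbb E^\pi\sum_{t=1}^Tr(s_t)-\mathbb E\sum_{t=1}^Tr(s_t),$$
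where $\pi$ ranges over adaptive policies that know $A$ and start at $s_1$. With $V^*$ the optimal $\gamma$-discounted value, the expectation of the discounted regret used in [2] is
$$\mathrm{Reg}_\gamma(T')=\mathbb E\sum_{t=1}^{T'}\Big(V^*(s_t)-\sum_{k\ge0}\gamma^kr(s_{t+k})\Big).$$

Below, $\widetilde O$ hides polylogarithmic factors in $n,T,B$.

**Theorem 1 (Star-shaped links).** Let Assumptions 1 and 2 hold, let $\mu$ be star-shaped, and let $\Lambda$ be a load bound.

(a) With $\gamma=1-1/T$, Algorithm 1 satisfies $\mathrm{Reg}(T)\le\widetilde O(\kappa d\Lambda^{3/2}\sqrt T)$.

(b) With any $\gamma$ such that $(1-\gamma)T\ge4\log(nT)$, it satisfies $\mathrm{Reg}_\gamma(\lfloor T/2\rfloor)\le\widetilde O\big(\kappa d\Lambda^{3/2}\sqrt T/(1-\gamma)\big)$, whatever it does after round $T$.

For concave links, Proposition 1 gives the following rates.

| Regime | $\mathrm{Reg}(T)$, up to logarithms |
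|---|---|
| Decay $\Delta$, empty start | $d\Delta^{-3/2}\sqrt T$ |
| IC up to the critical point, empty start | $dn^{3/4}\sqrt T$ |
| Any network, any start | $dn^{3/2}\sqrt T$ |

In the first row, part (b) gives $\widetilde O(d\Delta^{-3/2}(1-\gamma)^{-1}\sqrt T)$. The bound of [2] contains the term $\Delta^{-2}(1-\gamma)^{-2}\sqrt{dnT}$ and requires small weights. On the other hand, it holds with high probability and uses fewer policy updates.

**Theorem 2 (All other links).** Let $\mu:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\mu(0)=0$ and $\sup\mu=1$. Suppose $\mu$ is not star-shaped. Then there are constants $c,n_0,d,B>0$, depending only on $\mu$, such that the following holds. For all $n\ge n_0$ and $n\le T\le e^{cn}$, every algorithm has $\mathrm{Reg}(T)\ge cnT$ on some instance of the tensor model with $s_1=\emptyset$ and $v\equiv1$.

Call $\mu$ *learnable* if, for some constants $C,c>0$, an algorithm has regret at most $C(nd\log(2+B))^CT^{1-c}$ on all instances with link $\mu$. Theorem 1 with $\Lambda=n$ and Theorem 2 with exponentially large $T$ give the dichotomy.

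**Corollary 1.** A regular link is learnable if and only if it is star-shaped.

Under decay and small weights, [2] also handles links that are not star-shaped. These are exactly the links for which some restriction on the network is unavoidable.

**Theorem 3 (Minimax lower bound).** Let $\mu(z)=\min\{1,z\}$, $200\le d\le\Lambda/4$, $\Lambda\le n$ and $T\ge d^2\Lambda$. Every algorithm has $\mathrm{Reg}(T)\ge c\,d\Lambda^{3/2}\sqrt T$ on some instance of Assumption 2 with $B=\sqrt d$ and load bound $\Lambda$. Here $c>0$ is an absolute constant. All row sums of $A$ are at most 1, so the transition is exactly linear.

Complete proofs are in the appendices. We first describe the ideas.

*Proof sketch of Theorems 1 and 2.*

**Catching up.** A follower imitates a leader that has a head start. In round $t$ it copies the leader's seed, except that with probability $\Lambda/(\Lambda+t)$ it seeds a random node that is active for the leader. Each such repair costs one of the leader's seeds. This schedule balances the two kinds of loss, so that each of the leader's nodes is missing with probability at most $\Lambda/(\Lambda+t)$. Star-shapedness ensures that diffusion does not increase this probability. The value function therefore has span $\widetilde O(\Lambda^2)$.

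**Optimism.** The catch-up argument needs only fractional subadditivity. Unlike submodularity, this property is preserved by maxima. The optimistic diffusion therefore has small span too.

**Regret decomposition.** The value function has average one-step variance $\widetilde O(\Lambda^3)$, which is its span times the reward per round. Outside a few episodes, the total squared Hellinger error is $\widetilde O(\kappa^2d^2)$. Cauchy–Schwarz gives Theorem 1.

**Critical mass.** If $\mu$ is not star-shaped, a suitable clique has a low and a high metastable level. We attach relays so that one seed per round is just too little to tip the clique, while one extra activation is enough. An unknown relay supplies that activation very rarely. A learner is unlikely to find it in time.

## 5 Conclusion

A single ongoing diffusion with a regular link can be learned on all networks exactly when $\mu(z)/z$ is nonincreasing. In that case the cost of learning is governed by the number of active nodes, however slowly the diffusion mixes. Our results leave open the sharp rate for the IC link, adaptation to an unknown load bound, and efficient approximate planning in the optimistic diffusion.

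## Appendix A: A Bound on the Span of the Value Function

### A.1 Main Lemma

Call $f:2^{[n]}\to[0,1]$ *fractionally subadditive* if
$$\mathbb Ef(X)\ge q\,f(u)\tag{2}$$
for every set $u$, every $q\in[0,1]$, and every random set $X$ with $\mathbb P(j\in X)\ge q$ for all $j\in u$. Taking $q=1$ shows that such an $f$ is monotone.

**Lemma A.1 (Catch-up).** Let every $p_i$ be fractionally subadditive. In the capped MDP, take a deterministic policy started at any state, and let $w_t$ be the set it keeps in round $t$. From any initial state, there is a randomized policy whose kept sets $w_t'$ satisfy
$$\mathbb P(i\in w'_t)\ge\frac{t-1}{\Lambda+t-1}\,\mathbb P(i\in w_t)\qquad\text{for all }i,t.$$
Consequently,
$$\max W^p-\min W^p\le S:=\Lambda^2\Big(1+\log\frac1{1-\gamma}\Big).$$

*Proof.* Call the given policy the leader. Denote its states by $y_t$ and its seeds by $a_t$, and put $u_t=w_t\cup\{a_t\}$. Let $\epsilon_t=\Lambda/(\Lambda+t)$.

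At its state $s_t$, the follower keeps $w_t'=s_t\cap w_t$. With probability $1-\epsilon_t$ it seeds $a'_t=a_t$. Otherwise it seeds a uniformly random element $a_t'$ of $w_t$, or $a_t$ if $w_t$ is empty. Then $u_t'=w_t'\cup\{a_t'\}\subseteq u_t$.

Couple the two transitions using fresh independent uniforms $U_{t,i}\in[0,1]$:
$$y_{t+1}=\{i:U_{t,i}<p_i(u_t)\},\qquad s_{t+1}=\{i:U_{t,i}<p_i(u_t')\}.$$
This defines a legitimate randomized policy. After observing $s_{t+1}$, the follower can draw the uniforms from their conditional law and so simulate the leader.

Let $\mathcal G_t=\sigma(y_1,\dots,y_t)$. We prove by induction that
$$\mathbb P(i\notin s_t\mid\mathcal G_t)\le\epsilon_{t-1}\qquad\text{for all }i\in y_t.\tag{3}$$
This is trivial for $t=1$, as $\epsilon_0=1$. Assume it for $t$. For $j\in w_t$,
$$\mathbb P(j\notin u_t'\mid\mathcal G_t)\le\epsilon_{t-1}\Big(1-\frac{\epsilon_t}\Lambda\Big)=\frac{\Lambda}{\Lambda+t-1}\cdot\frac{\Lambda+t-1}{\Lambda+t}=\epsilon_t.$$
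Also $\mathbb P(a_t\notin u'_t\mid\mathcal G_t)\le\epsilon_t$. Hence (2) gives
$$\mathbb E[p_i(u'_t)\mid\mathcal G_t]\ge(1-\epsilon_t)p_i(u_t).$$

Given $\mathcal G_t$, the set $y_{t+1}$ is independent of $u_t'$. Given $\mathcal G_{t+1}$ and $u_t'$, the variable $U_{t,i}$ is uniform on $[0,p_i(u_t))$ for each $i\in y_{t+1}$. Since $p_i(u_t')\le p_i(u_t)$, for such $i$ we get
$$\mathbb P(i\in s_{t+1}\mid\mathcal G_{t+1})=\frac{\mathbb E[p_i(u_t')\mid\mathcal G_t]}{p_i(u_t)}\ge1-\epsilon_t.$$
This proves (3). The first claim follows because $w_t\subseteq y_t$ is $\mathcal G_t$-measurable.

Finally, let the leader be optimal. Since $r(w_t)\le\Lambda$ and $\epsilon_{t-1}\le\Lambda/t$,
$$W^p(y_1)-W^p(s_1)\le\sum_{t\ge1}\gamma^{t-1}\epsilon_{t-1}\Lambda\le\Lambda^2\sum_{t\ge1}\frac{\gamma^{t-1}}t\le S.\qquad\blacksquare$$

If $\Lambda=n$, $w_t=y_t$ and $s_1=\emptyset$, then $s_t\subseteq y_t$ always, so nothing is discarded. This gives the statement in the introduction. A randomized leader is handled by conditioning on its coins.

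### A.2 Application to the optimistic diffusion

**Lemma A.2.** Let $\mu$ be star-shaped. Then every $p_i^\theta$ with $\theta\in\Theta$, and every $\bar p_i$, is fractionally subadditive. If $\theta^*\in\mathcal C_{t_0}$, then $\bar W\ge W^p$ for the true $p$. In every round of Algorithm 1,
$$\bar W(s_t)\le\min\{r(s_t),\Lambda\}+\gamma\bar P_{u_t}\bar W.\tag{4}$$

*Proof.* Write $z(w)=\langle\theta,x_i(w)\rangle$, which is additive and nonnegative. If $z(u)=0$, then (2) is trivial. Otherwise,
$$\mu(z(X))\ge\mu(z(X\cap u))\ge\frac{z(X\cap u)}{z(u)}\,\mu(z(u)),$$
and taking expectations gives (2). Property (2) passes to pointwise maxima, hence to $\bar p_i$.

By (1), $W^p$ and $\bar W$ are monotone in the state. The mean of a monotone function under a product Bernoulli law is nondecreasing in each coordinate mean. If $\theta^*\in\mathcal C_{t_0}$, then $\bar p\ge p$. The Bellman operator of $\bar p$ therefore maps $W^p$ to a function at least $W^p$, and iterating gives $\bar W\ge W^p$.

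For (4), any pair $(w,a)$ allowed in (1) has $r(w)\le\min\{r(s_t),\Lambda\}$ and
$$\bar P_{w\cup\{a\}}\bar W\le\bar P_{s_t\cup\{a\}}\bar W\le\bar P_{u_t}\bar W.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

**Additional Notation.** Write $W=W^p$ for the true model. Let $\bar p^t,\bar P^t,\bar W_t$ be the optimistic objects in use at round $t$. By Appendix A, $W$ and every $\bar W_t$ have span at most $S$. Their values lie in $[0,\Lambda/(1-\gamma)]$.

For $x,y\in[0,1]$, let
$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.$$
Then $h$ is a metric and $h^2(x,y)\le2|x-y|$. Denote the episodes by $E_1,\dots,E_M$, and put
$$D_t=\sum_ih^2\big(\bar p_i^t(u_t),p_i(u_t)\big),\qquad\mathcal D=\sum_{\ell=1}^M\min\Big\{\beta,\sum_{t\in E_\ell}D_t\Big\},\qquad\bar D=\mathbb E\mathcal D.$$

**Key Lemmas.**

**Lemma B.1 (Confidence set).** With probability at least $1-\delta$, for all $t\le T$ we have $\theta^*\in\mathcal C_t$ and
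$$\sum_{\tau<t}\sum_ih^2\big(p_i^\theta(u_\tau),p_i(u_\tau)\big)\le4\beta\qquad\text{for all }\theta\in\mathcal C_t.$$

**Lemma B.2 (Accumulated error).** $\bar D\le\widetilde O(\kappa^2d)\cdot\beta$.

**Lemma B.3 (Regret decomposition).** For every interval $I\subseteq[T]$,
$$\mathbb E\sum_{t\in I}\big[(1-\gamma)W(s_t)-r(s_t)\big]\le\mathcal R:=1+\frac{\Lambda H\bar D}\beta+6\sqrt{S\Lambda T\bar D}+3MS+12S\bar D.$$

*Proof of Theorem 1.* In both parts $1/(1-\gamma)\le T$, so $S=\widetilde O(\Lambda^2)$. If $T\ge\kappa^2d^2\Lambda$, then
$$H\le2\sqrt{\Lambda T}/\kappa,\qquad M\le2\kappa\sqrt{T/\Lambda},\qquad\bar D=\widetilde O(\kappa^2d^2).$$
In this case $S$ and every term of $\mathcal R$ are $\widetilde O(\kappa d\Lambda^{3/2}\sqrt T)$. If $T<\kappa^2d^2\Lambda$, then $\Lambda T\le\kappa d\Lambda^{3/2}\sqrt T$. So it suffices to bound $\mathrm{Reg}$ and $(1-\gamma)\mathrm{Reg}_\gamma$ by $O(\min\{\mathcal R+S,\Lambda T\})$.

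(a) The load bound gives $\mathrm{Reg}(T)\le\Lambda T+1$. Now let $y_t$ be the trajectory of any policy. When $|y_t|\le\Lambda$, equation (1) gives
$$r(y_t)\le W(y_t)-\gamma\,\mathbb E[W(y_{t+1})\mid\text{past}].$$
Otherwise the same inequality holds with $n+S$ added on the right. Summing over $t$ and using $T(1-\gamma)=1$,
$$\mathbb E\sum_{t\le T}r(y_t)\le\max W+S+T\delta(n+S)\le\min W+3S+1.$$
Since $\min W\le\sum_{t\le T}(1-\gamma)W(s_t)$, Lemma B.3 gives $\mathrm{Reg}(T)\le\mathcal R+3S+1$.

(b) Let $T'=\lfloor T/2\rfloor$ and note that $\gamma^{T-T'}\le\delta$. For $t\le T'$, apply the load bound to the policy that follows the algorithm before round $t$ and acts optimally from then on. The capped MDP can copy the optimal policy until the population first exceeds $\Lambda$. Therefore
$$\mathbb EV^*(s_t)\le\mathbb EW(s_t)+\frac{2n\delta}{1-\gamma}.$$
In particular, $(1-\gamma)\mathrm{Reg}_\gamma(T')\le\Lambda T+2$.

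Put $g_t=W(s_t)-r(s_t)-\gamma W(s_{t+1})$. Telescoping gives
$$W(s_t)-\sum_{k\ge0}\gamma^kr(s_{t+k})\le\sum_{k=0}^{T-T'}\gamma^kg_{t+k}+\frac{n\delta}{1-\gamma}.$$
By Lemma B.3 and the span bound, $\mathbb E\sum_{t\le T'}g_{t+k}\le\mathcal R+S$ for each $k\le T-T'$. Hence $(1-\gamma)\mathrm{Reg}_\gamma(T')\le\mathcal R+S+3$. $\blacksquare$

### B.1 Deferred proofs

*Proof of Lemma B.1.* Let $\xi=\delta/2$. Take a $(\xi/n)$-net $\mathcal N\subseteq\Theta$ of size at most $(1+4Bn^3T^2)^d$. For an observation $o=(\tau,i)$, let $q_o^\theta$ be the probability that $\theta$ assigns to the observed status of $i$ in $s_{\tau+1}$. Write $h_o^2(\theta)=h^2(p_i^\theta(u_\tau),p_i(u_\tau))$.

For $\theta'\in\mathcal N$, conditionally on the history up to $u_\tau$,
$$\mathbb E\sqrt{(q_o^{\theta'}+\xi)/q_o^{\theta^*}}\le1-\tfrac12h_o^2(\theta')+\sqrt{2\xi}\le\exp\Big(-\tfrac12h_o^2(\theta')+\frac1{nT}\Big).$$
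The observations within a round are conditionally independent. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $\theta'\in\mathcal N$ and $t\le T$,
$$\sum_{o:\tau<t}\log\frac{q_o^{\theta'}+\xi}{q_o^{\theta^*}}\le-\sum_{o:\tau<t}h_o^2(\theta')+2+2\log\frac{|\mathcal N|}\delta.$$

Given $\theta\in\Theta$, let $\theta'$ be a nearest net point. Since $\|x_i(u)\|_2\le n$ and $\mu$ is 1-Lipschitz, we have $q_o^\theta\le q_o^{\theta'}+\xi$ and $h_o^2(\theta')\ge\frac12h_o^2(\theta)-2\xi$. Thus
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\le\beta-\tfrac12\sum_{o:\tau<t}h_o^2(\theta).$$
Both claims follow from the definition of $\mathcal C_t$. $\blacksquare$

*Proof of Lemma B.2.* The failure event of Lemma B.1 contributes at most $\delta\beta T\le\beta$ to $\bar D$. We work on its complement.

For $o=(t,i)$, let $x_o=x_i(u_t)$. Let $\theta_o$ maximize $\langle\theta,x_o\rangle$ over the confidence set in use at round $t$. Put
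$$\eta_o=\theta_o-\theta^*,\qquad\rho_o=\langle\eta_o,x_o\rangle\ge0,\qquad D_o=h^2\big(\bar p_i^t(u_t),p_i(u_t)\big).$$
Observations with $D_o\le1/(nT)$ contribute at most 1 in total. Divide the others into $O(\log(nT))$ classes $\{\epsilon<D_o\le2\epsilon\}$, where $\epsilon\le1$ is a power of two. Since $\min\{\beta,\cdot\}$ is subadditive, we may bound each class separately.

Fix a class and put $y_o=x_o/\rho_o$. As $D_o\le2\rho_o$, we have $\|y_o\|_2\le2n^2T$. By Lemmas C.1 and B.1, every member $o$ satisfies
$$\sum_{o'}\min\{1,\langle\eta_o,y_{o'}\rangle^2\}\le J:=\lceil64\kappa^2\beta/\epsilon\rceil,\tag{5}$$
where $o'$ ranges over the members from earlier episodes.

Let $N_\ell$ be the number of members in episode $\ell$, and select $\min\{N_\ell,J\}$ of them. In time order, place the selected members into $2J$ buckets. Each $o$ goes to a bucket that has no member from its own episode and whose current members satisfy $\sum_{o'}\langle\eta_o,y_{o'}\rangle^2<1$. The first condition excludes at most $J-1$ buckets. By (5), the second excludes at most $J$. So a bucket is always available.

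Consider a bucket with members $1,\dots,k$, where $k\le T$. Let $\Sigma_j=(2B)^{-2}I+\sum_{l\le j}y_ly_l^\top$. Then $\|\eta_j\|_{\Sigma_{j-1}}^2\le2$ and $\langle\eta_j,y_j\rangle=1$, so $\|y_j\|^2_{\Sigma_{j-1}^{-1}}\ge\frac12$. Hence
$$(3/2)^k\le\frac{\det\Sigma_k}{\det\Sigma_0}\le(1+16B^2n^4T^3)^d.$$
Every bucket therefore has size at most some $k_0=\widetilde O(d)$. Since $\beta\le2\epsilon J$, the class contributes at most
$$\sum_\ell\min\{\beta,2\epsilon N_\ell\}\le2\epsilon\sum_\ell\min\{J,N_\ell\}\le4\epsilon Jk_0\le260\kappa^2\beta k_0.\qquad\blacksquare$$

*Proof of Lemma B.3.* For $t\in E_\ell$, let $\chi_t$ be the indicator of $\sum_{\tau\in E_\ell,\tau\le t}D_\tau\le\beta$. It is determined before $s_{t+1}$ is drawn. The rounds with $\chi_t=1$ form a prefix of each episode, and at most $H\mathcal D/\beta$ rounds have $\chi_t=0$.

Let $f_t=\bar W_t-\min\bar W_t\in[0,S]$ and $\varepsilon_t=|\bar P^t_{u_t}f_t-P_{u_t}f_t|$. Define
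$$\mathcal E=\mathbb E\sum_{t\le T}\chi_t\varepsilon_t,\qquad\mathcal V=\mathbb E\sum_{t\le T}\chi_t\operatorname{Var}_{P_{u_t}}(f_t).$$
Inequality (4) implies both
$$(1-\gamma)\bar W_t(s_t)-r(s_t)\le\gamma\big(\varepsilon_t+P_{u_t}f_t-f_t(s_t)\big)\tag{6}$$
and
$$f_t(s_t)-P_{u_t}f_t\le\Lambda+\varepsilon_t.\tag{7}$$

By Lemmas A.2 and B.1, replacing $W$ by $\bar W_t$ costs at most $\Lambda T\delta\le1$. Each round with $\chi_t=0$ contributes at most $\Lambda$. On the other rounds we use (6), whose last two terms telescope in expectation within each episode. Thus
$$\mathbb E\sum_{t\in I}\big[(1-\gamma)W(s_t)-r(s_t)\big]\le1+\Lambda H\bar D/\beta+\mathcal E+MS.$$

It remains to bound $\mathcal E$. Write
$$\operatorname{Var}_{P_{u_t}}(f_t)=\big[P_{u_t}f_t^2-f_t(s_t)^2\big]+\big[f_t(s_t)^2-(P_{u_t}f_t)^2\big].$$
The first bracket telescopes in the same way. By (7), the second is at most $2S(\Lambda+\varepsilon_t)$. So
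$$\mathcal V\le MS^2+2S\Lambda T+2S\mathcal E.$$

Since $\sum_t\chi_tD_t\le\mathcal D$, Lemma C.2 and Cauchy–Schwarz give $\mathcal E\le2\sqrt{\mathcal V\bar D}+S\bar D$. Substitute the bound on $\mathcal V$, and use
$$2\sqrt{2S\mathcal E\bar D}\le\tfrac12\mathcal E+4S\bar D,\qquad2\sqrt{MS^2\bar D}\le MS+S\bar D.$$
This gives $\mathcal E\le6\sqrt{S\Lambda T\bar D}+2MS+12S\bar D$. $\blacksquare$

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** Under Assumption 1, for all $z,z'\ge0$ and $\rho>0$,
$$h^2(\mu(z'),\mu(z))\ge\frac{\min\{1,(z'-z)^2/\rho^2\}}{16\kappa^2}\,h^2(\mu(z+\rho),\mu(z)).$$

*Proof.* Let $c=\kappa^{-1}\min\{1,|z'-z|/\rho\}$. First,
$$|\mu(z')-\mu(z)|\ge c\,(\mu(z+\rho)-\mu(z)).\tag{8}$$
For $z'\ge z+\rho$ this is monotonicity. Otherwise, Assumption 1 shows that the average slope on $[z,z+\rho]$ is at most $\kappa$ times the average slope between $z$ and $z'$, which gives (8).

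Next let $x=\mu(z)$, $\sigma=\min\{x,1-x\}$ and $F(b)=b^2/(\sigma+b)$, with $F(0)=0$. For $y\in[0,1]$ with $b=|x-y|>0$,
$$h^2(x,y)=\frac{b^2}{(\sqrt x+\sqrt y)^2}+\frac{b^2}{(\sqrt{1-x}+\sqrt{1-y})^2}.$$
Both denominators are at least $(\sigma+b)/2$, and one of them is at most $4(\sigma+b)$. Hence $F(b)/4\le h^2(x,y)\le4F(b)$. The function $F$ is increasing and $F(cb)\ge c^2F(b)$, so the lemma follows from (8). $\blacksquare$

**Lemma C.2.** Let $P,Q$ be product Bernoulli laws with means $p_i,q_i$, and let $D=\sum_ih^2(p_i,q_i)$. For any $f$ with values in $[0,S]$,
$$|Qf-Pf|\le2\sqrt{D\operatorname{Var}_P(f)}+SD.$$

*Proof.* We have $\sum_s(\sqrt{Q(s)}-\sqrt{P(s)})^2=2-2\prod_i(1-h^2(p_i,q_i)/2)\le D$. Now write
$$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2.$$
Sum this against $f-Pf$ and apply Cauchy–Schwarz to the first term. $\blacksquare$

*Proof of Proposition 1.* In both cases we claim that $\sum_ip_i(u_t)\le(1-\Delta)|s_t|+2$. In case 1 this follows from $\mu(z)\le z$. In case 2 set $\Delta=n^{-1/2}$. By Jensen's inequality, $\sum_ip_i(u)\le n(1-e^{-|u|/n})$, and
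$$\max_{x\ge0}\big\{n(1-e^{-x/n})-(1-\Delta)x\big\}=n\big[\Delta+(1-\Delta)\log(1-\Delta)\big]\le n\Delta^2=1.$$

Let $\lambda=\Delta/2$. Using $e^\lambda-1\le\lambda(1+\lambda)$ and Jensen's inequality,
$$\mathbb Ee^{\lambda|s_{t+1}|}\le\mathbb E\exp\big(\lambda(1+\lambda)((1-2\lambda)|s_t|+2)\big)\le e^{3\lambda}\big(\mathbb Ee^{\lambda|s_t|}\big)^{1-\lambda}.$$
By induction, $\mathbb Ee^{\lambda|s_t|}\le e^3$. Markov's inequality and a union bound show that $\min\{n,\lceil6(1+\log(nT))/\Delta\rceil\}$ is a load bound. $\blacksquare$

## Appendix D: Proof of Theorem 2

**A tipping point.** Choose $0<z_-<z_+$ with $\mu(z_-)/z_-<\mu(z_+)/z_+$. The values $b$ with $b\mu(z_-)<z_-$ and $b\mu(z_+)>z_+$ form a nonempty open interval. On it, the function
$$\eta(b)=\max_{0\le z\le z_+}\big(z-b\mu(z)\big)$$
is positive and convex. Fix a point $b$ at which it is differentiable, and write $\eta=\eta(b)$.

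Every maximizer $z$ satisfies $\mu(z)=-\eta'(b)$ and $z=\eta+b\mu(z)$. So the maximizer $z^*$ is unique, and $\eta\le z^*<z_+$. Also $b\mu(z^*)<z^*<z_+<b\mu(z_+)$.

The function $G(z)=\eta+b\mu(z)-z$ is nonnegative on $[0,z_+]$ and vanishes there only at $z^*$. Let $G_0>0$ be its minimum over the points of $[0,z_+]$ at distance at least $\eta/16$ from $z^*$. Define the positive constants
$$\alpha=\frac{\mu(z_+)-\mu(z^*)}{20},\qquad L=\Big\lceil\frac{2z_+}{G_0}\Big\rceil+8,\qquad\omega=\frac\eta{L+1/2},$$
$$\varepsilon=\min\Big\{\alpha,\frac\omega{4b},\mu(z_+)-\frac{z_+}b\Big\},\qquad\lambda=\frac2\alpha\log\frac1\alpha,\qquad R=\Big\lceil\frac\lambda\alpha\Big\rceil.$$
Choose $Z$ with $\mu(Z)\ge1-\alpha/(4L^2)$. All these constants depend only on $\mu$.

**The networks.** There are $R+1$ directed paths, numbered $0,\dots,R$. Each has $L$ *relay* nodes and edge weights $Z$. The remaining $m=n-(R+1)L$ nodes form the *crowd*. Each crowd node receives weight $b/m$ from every crowd node, itself included, and weight $\omega$ from every relay. This is network 0.

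For $k\in[R]$, network $k$ has one more edge, from the first node of path $k$ to the first node of path 0. Its weight $\nu\le Z$ satisfies $\mu(\nu)=\lambda/T$.

Give each relay its own type and all crowd nodes a common type. With one-hot type features and one content, these networks are tensor models with the same features and with constant $d$ and $B$.

Take $c\le\min\{\varepsilon^2/2,4\alpha\}$. Take $n_0$ large enough that $n\ge n_0$ and $n\le T\le e^{cn}$ imply
$$n-m\le\alpha m,\qquad\frac bm\le\frac\omega4,\qquad L+1\le\frac{\alpha T}2,\qquad\frac\lambda T\le\frac12,\qquad2Te^{-2m\varepsilon^2}\le\alpha.$$

Let $X_t$ be the fraction of the crowd in $s_t$, and let $z_t$ be the influence that each crowd node receives from $u_t$. Call a run *typical* if $|X_{t+1}-\mu(z_t)|\le\varepsilon$ for all $t\le T$. By Hoeffding's inequality, a run is typical with probability at least $1-\alpha$, in each network and under any policy.

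**No policy tips network 0.** Every relay in $u_t$ descends from a seed of the last $L$ rounds. Each seed has at most one relay descendant at a time. So the relays contribute at most $L\omega=\eta-\omega/2$ to $z_t$, and $z_1\le\eta\le z^*$. On a typical run, $z_t\le z^*$ implies
$$z_{t+1}\le b\big(\mu(z^*)+\varepsilon+1/m\big)+\eta-\omega/2\le z^*.$$
Hence the expected total reward in network 0 is at most
$$(\mu(z^*)+\alpha)mT+(n-m)T+\alpha nT.$$

**The learner rarely sees the extra edge.** Run the algorithm on network 0. For some $k\in[R]$, it seeds the first node of path $k$ at most $T/R$ times in expectation. That node is active only when seeded.

Couple the runs on networks 0 and $k$ so that they agree until the extra edge fires. They then differ with probability at most $(\lambda/T)(T/R)\le\alpha$. Using $n\le2m$, the algorithm's expected reward on network $k$ is at most
$$(\mu(z^*)+6\alpha)\,mT.\tag{9}$$

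**An informed policy tips network $k$.** Seed the first node of path $k$ in every round. Let $\tau$ be the first round after round $L$ in which the first node of path 0 is active. Then $\mathbb P(\tau>\alpha T)\le e^{-\lambda\alpha/2}=\alpha$.

Each relay has at most one incoming edge. Transmissions along the paths can therefore be generated by independent coins, which are independent of $\tau$. With probability at least $1-\alpha$, all of the at most $4L^2$ coins on paths 0 and $k$ in rounds $\tau-L,\dots,\tau+L-1$ succeed.

Suppose that they do, that $\tau\le\alpha T$, and that the run is typical. For $\tau\le t\le\tau+L-1$, the set $u_t$ contains all of path $k$ and a node of path 0. These relays contribute $(L+1)\omega=\eta+\omega/2$. So
$$z_{t+1}\ge b(\mu(z_t)-\varepsilon)+\eta+\omega/2\ge z_t+G(z_t)+\omega/4\qquad(\tau\le t\le\tau+L-2).$$

Suppose that all $L$ values $z_\tau,\dots,z_{\tau+L-1}$ were below $z_+$. They would form an increasing sequence. At most $(\eta/8)/(\omega/4)+1=L/2+5/4$ of them could lie within $\eta/16$ of $z^*$, and at most $z_+/G_0+1$ could lie elsewhere. These counts sum to less than $L$, a contradiction.

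Thus $z_t\ge z_+$ for some $t<\tau+L$. This persists, because $b(\mu(z_+)-\varepsilon)\ge z_+$. The informed policy therefore earns at least
$$(1-3\alpha)(1-2\alpha)(\mu(z_+)-\alpha)\,mT\ge(\mu(z_+)-6\alpha)\,mT.$$
Subtracting (9) gives $\mathrm{Reg}(T)\ge8\alpha mT\ge4\alpha nT$. $\blacksquare$

## Appendix E: Proof of Theorem 3

**The networks.** Set
$$k=d-1,\quad L=\frac k8,\quad m=\Lambda-2d,\quad\lambda=29,\quad\varrho=1-\frac\lambda m,\quad\epsilon=\frac L{16}\sqrt{\frac m{\lambda T}}\le1.$$
There is a crowd of $m\ge\Lambda/2$ nodes, a *source*, a *fallback* node, and $k$ pairs of *sponsors*. The other $n-\Lambda$ nodes are isolated, so $\Lambda$ is a load bound. An unknown $\sigma\in\{\pm1\}^k$ marks one sponsor in each pair as good and the other as bad.

The source has a self-loop of weight 1, and each sponsor has a self-loop of weight $1-1/L$. Every crowd node receives the following weights, and there are no other edges.

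| From | Weight |
|---|---|
| each crowd node | $\varrho/m$ |
| the source | $2/m$ |
| the fallback | $1/m$ |
| each bad sponsor | $1/(Lm)$ |
| each good sponsor | $(1+\epsilon)/(Lm)$ |

The sponsors contribute at most $24/m$ in total, so all row sums are at most 1. The weights are affine in $\sigma$, and Assumption 2 holds with $\theta^*=(1,\sigma)$. Let $v_i=1$ on the crowd and $v_i=0$ elsewhere. Initially the source and $\lfloor m/2\rfloor$ crowd nodes are active.

Let $X_t$ be the number of crowd nodes in $s_t$, and let $q_t$ be their activation probability in round $t$. Put $I_t=mq_t-\varrho X_t\in[2,27]$. From $\mathbb EX_{t+1}=\varrho\,\mathbb EX_t+\mathbb EI_t$, the total reward is
$$\sum_{t\le T}\mathbb EX_t=\frac m\lambda\Big(\sum_{t\le T}\mathbb EI_t+X_1-\mathbb EX_{T+1}\Big).\tag{10}$$

**The crowd hides the sponsors' quality.** Let $\sigma'$ differ from $\sigma$ in one coordinate. Let $q_t'$ be the activation probability computed from $u_t$ with the weights of $\sigma'$. Expectations in this step are under $\sigma$.

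Both $mq_t$ and $mq_t'$ are at least $\varrho(X_t+1)+1$. The map $y\mapsto y/(\varrho+y)$ is increasing and concave, and it fixes $\lambda/m$. Hence
$$\mathbb E\frac1{X_t+1}\le\frac\lambda m\quad\Longrightarrow\quad\mathbb E\frac1{mq_t}\le\frac\lambda m\ \text{ and }\ \mathbb E\frac1{mq'_t}\le\frac\lambda m.$$
The hypothesis holds at $t=1$. It propagates because $\mathbb E[1/(\mathrm{Bin}(m,q)+1)]\le1/(mq)$.

The same argument applies to $m-X_t$, since $m(1-q_t)$ and $m(1-q_t')$ are at least $\varrho(m-X_t)+2$. We conclude that $\mathbb E[1/(q_t'(1-q_t'))]\le2\lambda$.

As $|q_t-q'_t|\le\epsilon/(Lm)$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\sum_{t\le T}m\,\mathbb E\frac{(q_t-q_t')^2}{q_t'(1-q_t')}\le\frac{2\lambda T\epsilon^2}{L^2m}=\frac1{128}.$$
By Pinsker's inequality, the total variation distance is at most $1/16$.

**The learner.** For a sponsor $j$, let $O_j$ count the rounds $t\le T$ with $j\in u_t$. Let $N_j$ count the rounds in which $j$ is seeded while inactive. The self-loop gives
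$$\mathbb EO_j/L=\mathbb EN_j-\mathbb P(j\in s_{T+1}).\tag{11}$$
In particular, $\sum_j\mathbb EO_j\le LT$. A seed placed anywhere other than an inactive sponsor adds at most 1 to $I_t$. So (11) also gives
$$\sum_{t\le T}\mathbb EI_t\le3T+\frac\epsilon L\sum_{j\text{ good}}\mathbb EO_j.$$

Now average over a uniform $\sigma$. Flipping one coordinate exchanges the good and bad sponsors of that pair, and $0\le O_j\le T$. The total variation bound therefore gives
$$\sum_{j\text{ good}}\mathbb EO_j-\sum_{j\text{ bad}}\mathbb EO_j\le\frac{kT}{16}=\frac{LT}2.$$
So for some $\sigma$, the learner has $\sum_t\mathbb EI_t\le3T+\frac34\epsilon T$.

**An informed policy.** Seed an inactive good sponsor if there is one, and the fallback otherwise. The expected number $y_t$ of active sponsors satisfies $y_{t+1}\le(1-1/L)(y_t+1)$, so $y_t\le L$. By Markov's inequality, all $k$ good sponsors are active with probability at most $1/8$. Thus $\sum_j\mathbb EN_j\ge\frac78T$, and (11) gives
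$$\sum_{t\le T}\mathbb EI_t\ge3T+\tfrac78\epsilon T-2L.$$

By (10), $\mathrm{Reg}(T)\ge\frac m\lambda(\epsilon T/8-2L-m)$. Since $T\ge k^2m$ and $k\ge199$,
$$\frac{\epsilon T}8=\frac{k\sqrt{mT}}{1024\sqrt{29}}\ge4m\ge2(2L+m).$$
Therefore $\mathrm{Reg}(T)\ge m\epsilon T/(16\lambda)=\Omega(d\Lambda^{3/2}\sqrt T)$. $\blacksquare$
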